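# Bias Can Remove Complexity: Sharp Bounds on the Random-X Degrees of Freedom of Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patil, Du and Tibshirani (2024) assign two random-X degrees of freedom to a predictor: an *intrinsic* value, computed on pure noise, and an *emergent* value, computed with the signal present. The emergent value is at least the intrinsic one for linear smoothers defined by penalized least squares. They observe the same ordering for $k$-nearest neighbors (kNN) regression, which their theory does not cover. We determine how far the ordering extends to kNN, for features with a density. It holds for all distributions and sample sizes if and only if $k\le2$. For large $k\le n/2$, it fails even with uniform features on $[0,1]$. There, a signal chosen for the given $n$ and $k$, with signal-to-noise ratio of order $k^{-1/4}$, lowers the degrees of freedom from about $n/k$ to zero. In any fixed dimension, no signal of smaller order can do this. We also show that the worst-case ratio of training to test squared bias, over all distributions and sample sizes, is $1+(1+o(1))\sqrt{(\log k)/k}$ as $k\to\infty$. In contrast, the ordering always holds for kernel smoothers with a fixed nonnegative kernel that is largest on the diagonal.

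## 1 Introduction

A fitted model is expected to do better on its training data than on new data. The gap is called optimism, and it underlies the classical notion of degrees of freedom (Efron, 1986). Patil, Du and Tibshirani (2024), henceforth PDT, carry this notion over to prediction at a new, random feature vector. Their *intrinsic* degrees of freedom measures optimism on pure noise, and their *emergent* degrees of freedom measures it on the actual data. They interpret the difference as the complexity due to bias, and find it to be nonnegative in their theory and experiments.

For linear smoothers, their guarantee covers methods that minimize a penalized least squares criterion. Nearest neighbors regression is not such a method. PDT point out this gap in their Appendix D.1, where simulations again give a positive difference.

We show that the guarantee does not extend to kNN beyond $k=2$, and we find how large the failure can be. The mechanism is simple. When a query point joins the training set, it becomes its own neighbor and pushes out the $k$th neighbor. If that neighbor was offsetting the bias of the others, then the fit at the query point gets worse. This effect can survive averaging over the query point. It can cancel all of the optimism due to noise, and it can make the expected training error exceed the test error.

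### 1.1 Summary and outline

Section 2 sets up the problem and reduces it to the *excess bias*, which is the squared bias at a test point minus that at a training point. We assume throughout that the features have a density.

**The sign of the excess bias.** Section 3 shows that the excess bias is always nonnegative for kernel smoothers with a fixed nonnegative kernel that is largest on the diagonal, and for kNN with $k\le2$. For each $k\ge3$ and all large $n$, it can be negative with one feature and a monotone regression function.

**The size of the excess bias.** Section 4 gives three bounds, each with a matching construction. They identify the smallest signal that can bring the emergent degrees of freedom to zero as $k\to\infty$. With $\sigma^2$ the noise variance, the thresholds are as follows.

| Measure of the signal | Threshold | Bound holds for | Attained by |
|---|---|---|---|
| Variance | order $\sigma^2k^{-1/4}$ | fixed dimension, $k\le n/2$ | every density on $[0,1]$ bounded above and away from zero |
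| Squared test bias | $(2+o(1))\sigma^2/\sqrt{k\log k}$ | all dimensions | a linear signal on the line, $n$ large given $k$ |
| Half the range | $(1+o(1))\sigma$ | all dimensions | large dimension, $k/n\to0$ |

Section 5 concludes, and the longer proofs are in the appendices.

### 1.2 Related work

**Random-X optimism.** The closest earlier work is Rosset and Tibshirani (2020). They introduced excess bias and proved the nonnegativity result for penalized least squares on which PDT rely. For kNN, they showed that the excess variance is zero and wrote the excess bias as a difference of two test biases. They argued informally that this difference should usually be positive. Their identity is the first part of Lemma 1 below. Luan, Lee and Zhu (2021) define random-X degrees of freedom for linear smoothers through variance alone, so the question does not arise there. We know of no earlier determination of the sign or worst-case size of the excess bias of kNN.

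**Nearest neighbors theory.** We use several classical ideas.

- The effect of changing one observation is the basis of the stability bounds of Rogers and Wagner (1978), Devroye and Wagner (1979), and Bousquet and Elisseeff (2002).
- The reduction of neighbor distances to uniform order statistics is standard (Biau and Devroye, 2015).
- The upper bound in Theorem 2 uses the cone argument of Stone (1977). Some geometric condition is needed for such bounds, since the risk of kNN can diverge in general metric spaces (Györfi, Pestov, Walk and Weiss, 2026).
- The example in Theorem 4 uses hubs, which are points that are neighbors of many others (Radovanović, Nanopoulos and Ivanović, 2010).

Our clustered examples are also in the spirit of the example in Devroye, Györfi and Lugosi (1996) in which the error of the nearest neighbor classifier grows with the sample size.

## 2 Preliminaries

### 2.1 Optimism and degrees of freedom

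Let $y_i=f(x_i)+\varepsilon_i$ for $i=0,1,\dots,n$, where index $0$ denotes the test point. The $x_i$ are i.i.d. from a distribution $P$ with a density on $\mathbb R^p$, and $f\in L^2(P)$. The errors are i.i.d., independent of the features, with mean zero and variance $\sigma^2>0$. We write $\operatorname{Var}f=\operatorname{Var}[f(x_0)]$ and $\mathrm{SNR}=\operatorname{Var}f/\sigma^2$.

The random-X optimism of a predictor $\hat f$ is
$$
\mathrm{opt}=\mathbb E\big(y_0-\hat f(x_0)\big)^2-\mathbb E\,\frac1n\sum_{i=1}^n\big(y_i-\hat f(x_i)\big)^2 .
$$
The intrinsic optimism $\mathrm{opt}^{\mathrm i}$ is the same quantity for pure noise responses. Let $\omega_n$ be the inverse of the map $d\mapsto d/n+d/(n-d-1)$ on $[0,n-1)$. PDT define the emergent and intrinsic degrees of freedom as
$$
\mathrm{df}=\omega_n(\mathrm{opt}/\sigma^2),\qquad \mathrm{df}^{\mathrm i}=\omega_n(\mathrm{opt}^{\mathrm i}/\sigma^2).
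$$
The function $\omega_n$ is increasing and concave, with $\omega_n(0)=0$. A negative optimism corresponds to no value of the degrees of freedom.

For a linear smoother, let $\bar f$ be its fit to the noiseless responses $f(x_1),\dots,f(x_n)$. Define
$$
B_{\rm te}=\mathbb E\big(\bar f(x_0)-f(x_0)\big)^2,\qquad
B_{\rm tr}=\mathbb E\,\frac1n\sum_{i=1}^n\big(\bar f(x_i)-f(x_i)\big)^2 .
$$
The excess bias is $B^+=B_{\rm te}-B_{\rm tr}$, and $\mathrm{opt}=\mathrm{opt}^{\mathrm i}+B^+$ (PDT, Section 4.3). Thus $\mathrm{df}\ge\mathrm{df}^{\mathrm i}$ exactly when $B^+\ge0$.

### 2.2 Nearest neighbors regression

For $1\le k<n$, the kNN predictor averages the responses at the $k$ training points closest to the query in Euclidean distance. Ties have probability zero, and a training point is its own nearest neighbor. The test error is $\sigma^2(1+1/k)+B_{\rm te}$, and the expected training error is $\sigma^2(1-1/k)+B_{\rm tr}$. Hence
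$$
\mathrm{opt}=\frac{2\sigma^2}{k}+B^+,\qquad \mathrm{df}^{\mathrm i}=\omega_n(2/k), \tag{1}
$$
and $\mathrm{df}^{\mathrm i}\sim n/k$ as $k\to\infty$. When $\mathrm{opt}\ge0$, the properties of $\omega_n$ imply that
$$
\frac{\mathrm{df}}{\mathrm{df}^{\mathrm i}}\quad\text{lies between}\quad 1\quad\text{and}\quad 1+\frac{kB^+}{2\sigma^2}. \tag{2}
$$

The excess bias is quadratic in $f$. If it is negative for some $f$, then multiples of $f$ give every value of $\mathrm{df}$ in $[0,\mathrm{df}^{\mathrm i}]$, and larger multiples give negative optimism.

### 2.3 Two representations of the excess bias

Put $D_i=f(x_i)-f(x_0)$. Let $N$ index the $k$ points nearest to $x_0$ among $x_1,\dots,x_n$, and let $x_{(k)}$ be the farthest of them. Let $N'$ index the $k-1$ points nearest to $x_0$ among $x_1,\dots,x_{n-1}$. Define
$$
S=\sum_{i\in N}D_i,\qquad S'=\sum_{i\in N'}D_i .
$$
Finally, let $J=n$ if $n\in N$, and otherwise let $J$ be the index of $x_{(k)}$.

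**Lemma 1.** *For kNN, $k^2B_{\rm te}=\mathbb ES^2$ and $k^2B_{\rm tr}=\mathbb ES'^2$. Moreover $S=S'+D_J$, so that*
$$
k^2B^+=\mathbb E\big[D_J(S+S')\big]. \tag{3}
$$

*Proof.* The bias at the test point is $S/k$. If we view $x_0,\dots,x_{n-1}$ as the training set, then the bias at the training point $x_0$ is $S'/k$. In both cases in the definition of $J$, we have $N'=N\setminus\{J\}$. ∎

For the second representation, condition on $x_0$. Let $U_i$ be the $P$-mass of the ball with center $x_0$ and radius $\|x_i-x_0\|$. The $U_i$ are i.i.d. uniform on $[0,1]$. Define
$$
G(u)=\mathbb E[D_1\mathbf 1\{U_1\le u\}\mid x_0],\qquad H(u)=\mathbb E[D_1^2\mathbf 1\{U_1\le u\}\mid x_0],
$$
and let $T=\mathbb E[S^2\mid x_0]$ and $T'=\mathbb E[S'^2\mid x_0]$. Let $V_j\sim\mathrm{Beta}(j,n-k)$, with $V_0=0$. These variables increase stochastically with $j$.

**Lemma 2.** *For $2\le k<n$, with expectations taken over the $V_j$ only,*
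$$
\begin{aligned}
T&=n\,\mathbb EH(V_k)+n(n-1)\,\mathbb EG(V_{k-1})^2,\\
T'&=(n-1)\,\mathbb EH(V_{k-1})+(n-1)(n-2)\,\mathbb EG(V_{k-2})^2 .
\end{aligned} \tag{4}
$$

*Proof.* Expand $S^2$ into diagonal and off-diagonal terms. We have $1\in N$ exactly when $U_1$ is below the $k$th smallest of $U_2,\dots,U_n$, which is distributed as $V_k$. We have $1,2\in N$ exactly when both $U_1$ and $U_2$ are below the $(k-1)$st smallest of $U_3,\dots,U_n$, which is distributed as $V_{k-1}$. Independence gives the first line. The second is the same calculation with $(n-1,k-1)$ in place of $(n,k)$. ∎

## 3 The sign of the excess bias

### 3.1 Kernel smoothers

We first show that local averaging alone cannot produce a negative excess bias. Let $K$ be a nonrandom measurable kernel with $0\le K(x,x')\le K(x,x)=1$. The kernel smoother is
$$
\hat f(x)=\frac{\sum_iK(x,x_i)y_i}{\sum_iK(x,x_i)},
$$
with value zero when the denominator vanishes.

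**Proposition 1.** *For every such kernel, every $P$ and $f$, and every $n\ge2$, we have $B_{\rm tr}\le(1-1/n)B_{\rm te}$. In particular, $B^+\ge0$.*

The proof is in Appendix A.1. The bandwidth may depend on the query point. For example, the result covers averaging over the ball around $x$ with $P$-mass $k/n$. The kNN predictor differs from this only in using empirical mass to set the radius.

### 3.2 Nearest neighbors

That difference matters as soon as there are three neighbors.

**Theorem 1.** *Consider kNN regression.*

1. *If $k\le2$, then $B_{\rm tr}\le(1-1/n)B_{\rm te}$ for every $p$, $P$, $f$ and $n>k$. Hence $\mathrm{df}\ge\mathrm{df}^{\mathrm i}$.*
2. *If $k\ge3$, then for every sufficiently large $n$ there are a compactly supported density on $\mathbb R$ and a smooth nondecreasing $f$ for which $B^+<0$.*

The proof is in Appendix A.3. The distribution in the second part depends on $n$. The next result, proved in Appendix A.4, describes what is possible for a single distribution.

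**Proposition 2.** *Fix $k\ge3$.*

1. *There are a density on $\mathbb R$ and a bounded Lipschitz $f$ such that $B^+<0$ for infinitely many $n$.*
2. *For every fixed $P$ and $f$, we have $B^+\ge0$ for infinitely many $n$.*

## 4 The size of the excess bias

From now on, all quantities refer to kNN.

### 4.1 Relative to the variance of the signal

The training and test fits differ in one neighbor out of $k$. This suggests that $|B^+|$ should be at most of order $\operatorname{Var}f/k$. The true order is larger, and it appears for the most regular designs.

Let $\gamma_p$ be the smallest number of closed cones of angular diameter at most $\pi/3$, with a common apex, that cover $\mathbb R^p$. In particular, $\gamma_1=2$.

**Theorem 2.** *Assume $k\le n/2$.*

1. *For every density on $\mathbb R^p$ and every $f$,*
$$
|B^+|\le 11\gamma_p\,k^{-3/4}\operatorname{Var}f .
$$
2. *For each $\kappa\ge1$ there are constants $c,k_0>0$ with the following property. If $P$ has a density on $[0,1]$ with values in $[1/\kappa,\kappa]$, and $k\ge k_0$, then there are nonconstant polynomials $f_-$ and $f_+$, depending on $P,n,k$, such that*
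$$
B^+(f_-)\le-c\,k^{-3/4}\operatorname{Var}f_-,\qquad B^+(f_+)\ge c\,k^{-3/4}\operatorname{Var}f_+ .
$$

The proof is in Appendix B.1. The exponent comes from the boundary. Test points near the left endpoint, with total mass of order $k/n$, all have the same $k$th neighbor. That neighbor usually lies in a window of mass of order $\sqrt k/n$. A bump in $f$ on this window adds little to the variance, yet it affects $D_J$ at all of these test points.

Combining Theorem 2 with (1) and (2) gives the threshold for degrees of freedom.

**Corollary 1.** *Assume $k\le n/2$. For every density on $\mathbb R^p$, if $6\gamma_pk^{1/4}\,\mathrm{SNR}\le1$, then $\mathrm{opt}>0$ and*
$$
\big|\mathrm{df}/\mathrm{df}^{\mathrm i}-1\big|\le6\gamma_pk^{1/4}\,\mathrm{SNR}.
$$
*Under the conditions of Theorem 2, part 2, there is a polynomial $f$ with $\mathrm{SNR}\le(2/c)k^{-1/4}$ and $\mathrm{df}=0$.*

### 4.2 Relative to the test bias

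For penalized least squares smoothers, $B_{\rm tr}\le B_{\rm te}$. We next find the best replacement for this inequality for kNN. It does not involve the dimension.

**Theorem 3.**

1. *There are absolute constants $C,k_0$ such that for all $n>k\ge k_0$ and all $p$, $P$, $f$,*
$$
B_{\rm tr}\le\bigg(1+\sqrt{\frac{\log k}{k}}+\frac{C}{\sqrt k}\bigg)B_{\rm te}.
$$
2. *Let $\epsilon\in(0,1)$. For all $k\ge k_0(\epsilon)$ and $n\ge n_0(k,\epsilon)$, there is a compactly supported density on $\mathbb R$ under which $f(x)=x$ satisfies*
$$
B_{\rm tr}\ge\bigg(1+(1-\epsilon)\sqrt{\frac{\log k}{k}}\bigg)B_{\rm te}>0 .
$$

The proof is in Appendix B.2. Noise adds more to the test error than to the training error, so the first bound also holds with these two errors in place of $B_{\rm tr}$ and $B_{\rm te}$.

The logarithm arises because the worst case is driven by unusually small neighborhoods. A neighborhood whose mass is $z$ standard deviations below average has about $1+z/\sqrt k$ times more weight in $T'$ than in $T$. Such neighborhoods can carry most of the bias as long as their probability, roughly $e^{-z^2/2}$, is well above $k^{-1/2}$.

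### 4.3 Relative to the range of the signal

For bounded signals the order $1/k$ is correct, and the constant can be identified.

**Theorem 4.**

1. *If $f$ takes values in an interval of length $2M$, then $B^+\ge-2M^2(k-1)/k^2$. Hence, if $M\le\sigma$,*
$$
\mathrm{df}\ge(1-M^2/\sigma^2)\,\mathrm{df}^{\mathrm i}.
$$
2. *For each $\epsilon>0$ there is a dimension $p$ with the following property. Along any sequence with $k\to\infty$ and $k/n\to0$, there are densities on $\mathbb R^p$ and functions with values in $\{-M,0,M\}$ such that $\limsup kB^+\le-(2-\epsilon)M^2$.*

The proof is in Appendix B.3.

## 5 Discussion

The ordering of emergent and intrinsic degrees of freedom extends from penalized least squares to kernel smoothers, and to kNN with one or two neighbors. For larger $k$, the complexity due to bias is a signed quantity. When $k$ is large and at most $n/2$, a weak signal can make it as large in magnitude as the intrinsic complexity, even for uniform features.

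None of this contradicts a theorem of PDT, or their simulations. Our signals are adapted to $n$ and $k$, and the value of $k_0$ given by the proof of Theorem 2 is large. We have not determined the smallest $k$ for which the excess bias can be negative under the uniform design. The boundary construction is also specific to the line, and we do not know the worst-case order for the uniform distribution on a cube in two or more dimensions.

## A Proofs for Section 3

### A.1 Proof of Proposition 1

Condition on $x_0$. Write $K_i=K(x_0,x_i)$, $A_m=\sum_{i\le m}K_iD_i$ and $W_m=\sum_{i\le m}K_i$. For $t>0$, let
$$
a(t)=\mathbb E[K_1^2D_1^2e^{-tK_1}],\qquad b(t)=\mathbb E[K_1D_1e^{-tK_1}],\qquad \phi(t)=\mathbb Ee^{-tK_1}.
$$
We use the identity $w^{-2}=\int_0^\infty te^{-tw}\,dt$. Since $A_n=0$ when $W_n=0$, the squared test bias is at least
$$
\mathbb E\bigg[\frac{A_n^2}{W_n^2};\,W_n>0\bigg]=\int_0^\infty t\,\big[n\,a\,\phi^{n-1}+n(n-1)\,b^2\phi^{n-2}\big]\,dt .
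$$
Viewing $x_0,\dots,x_{n-1}$ as the training set, the squared training bias is
$$
\mathbb E\,\frac{A_{n-1}^2}{(1+W_{n-1})^2}=\int_0^\infty te^{-t}\big[(n-1)\,a\,\phi^{n-2}+(n-1)(n-2)\,b^2\phi^{n-3}\big]\,dt .
$$
Because $K_1\le1$, we have $e^{-t}\le\phi(t)$. The second integrand is therefore at most $1-1/n$ times the first. Averaging over $x_0$ completes the proof. ∎

### A.2 Three-cluster designs

We use the following construction three times. Take masses $m_0,\dots,m_L$ summing to one, signs $s_1,\dots,s_L\in\{\pm1\}$, and $0<\eta\le1/(20L)$. Spread mass $m_l$ uniformly over the interval $I_l$, where
$$
I_0=[-\eta,\eta],\qquad I_l=s_l\cdot[1+4l\eta,\;1+(4l+1)\eta]\quad(l\ge1).
$$
The support consists of the center $I_0$, a right cluster in $[1,5/4]$, and a left cluster in $[-5/4,-1]$. Let $f$ equal $0$ on the center, $1$ on the right and $-b$ on the left, where $0<b\le1$. It extends to a smooth nondecreasing function.

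Seen from any $x_0\in I_0$, the layers $I_0,I_1,\dots,I_L$ lie at strictly increasing distances. Thus $T$ and $T'$ take the same values for all $x_0\in I_0$ and all $\eta$.

If $x_0$ lies in a side cluster, then its own cluster is closer than the rest of the support. So $S=S'=0$ whenever that cluster contains at least $k$ training points.

Suppose that each side has mass at least $1/3$. Since $|S|,|S'|\le2k$, we obtain, for fixed $k$ and $n\to\infty$,
$$
k^2B_{\rm te}=m_0T+O(e^{-cn}),\qquad k^2B_{\rm tr}=m_0T'+O(e^{-cn}), \tag{5}
$$
uniformly in $\eta$. Here $T$ and $T'$ are evaluated at the center.

### A.3 Proof of Theorem 1

**Part 1.** If $k=1$, then $B_{\rm tr}=0$. If $k=2$, then $G(V_0)=0$. Since $H$ is nondecreasing, (4) gives
$$
T'=(n-1)\,\mathbb EH(V_1)\le(n-1)\,\mathbb EH(V_2)\le(1-1/n)\,T .
$$

**Part 2.** Use a three-cluster design with $L=3$, signs $(+,-,+)$, and
$$
m_0=n^{-2},\qquad m_1=\tau/n,\qquad m_2=1/2,\qquad \tau=1/10,\qquad b=\frac{\tau e^{-\tau}}{2k-1}.
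$$
The remaining mass goes to $I_3$. Let $x_0\in I_0$ and $n\to\infty$. With probability tending to one, $I_0$ contains no training point, $I_2$ contains at least $k$, and $n\notin N$. The number of training points in $I_1$ converges in distribution to $R\sim\mathrm{Poisson}(\tau)$.

If $R\ge k$, then $S=k$ and $S'=k-1$. If $R<k$, then $S'=R-b(k-1-R)$ and $S=S'-b$. As $S$ and $S'$ are bounded, $T-T'$ converges to
$$
\Delta=(2k-1)\,\mathbb P(R\ge k)+\mathbb E\big[b^2(2k-1-2R)-2bR;\;R<k\big].
$$
Using $\mathbb P(R\ge k)\le\tau^k/k!$ and $\mathbb E[R;R<k]\ge\tau e^{-\tau}$, we get
$$
\Delta\le(2k-1)\Big(\frac{\tau^k}{k!}+b^2\Big)-2b\tau e^{-\tau}=\frac{(2k-1)\tau^k}{k!}-\frac{\tau^2e^{-2\tau}}{2k-1}.
$$
This is negative when $(2k-1)^2\tau^{k-2}e^{2\tau}<k!$. At $k=3$ the left side is below $3.1$, and it decreases with $k$. So $\Delta<0$ for all $k\ge3$. By (5), $k^2B^+=n^{-2}(\Delta+o(1))$, which is negative for large $n$. ∎

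### A.4 Proof of Proposition 2

**Part 1.** For $l=1,2,\dots$, place a copy of the intervals from Appendix A.3, with $\eta=1/60$, around the point $10l$. Give copy $l$ total mass $2^{-l}$. Its center gets mass $n_l^{-2}$, its first layer gets $\tau/n_l$, and its other two layers share the remainder equally. On copy $l$, multiply the values of $f$ by $\alpha_l$, where $1=\alpha_1\ge\alpha_2\ge\dots>0$. The clusters are uniformly separated, so $f$ extends to a Lipschitz function with $|f|\le1$.

We choose $n_1,\alpha_2,n_2,\alpha_3,\dots$ in this order. Suppose that everything up to $\alpha_l$ is fixed, and let $n=n_l\to\infty$. Split $k^2B^+=\mathbb E[S^2-S'^2]$ according to the location of $x_0$. The following estimates are uniform in the later choices.

- The center of copy $l$ contributes $\alpha_l^2n^{-2}(\Delta+o(1))$, by the calculation in Appendix A.3.
- The earlier copies and the side clusters of copy $l$ contribute $O(e^{-cn})$. Indeed, each of these clusters has mass bounded below, and $f$ is constant on it.
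- The later copies contribute at most $4k^2\alpha_{l+1}^2+O(e^{-cn})$. Indeed, when copy $l+1$ contains $k$ training points, all neighbors of such an $x_0$ lie in copies after the $l$th.

Choose $n_l>n_{l-1}$ so large that the total is at most $\alpha_l^2n_l^{-2}\Delta/2+4k^2\alpha_{l+1}^2$. Then choose $\alpha_{l+1}$ so small that this is negative.

**Part 2.** The function $G$ does not depend on $n$. Let $a_n=\mathbb EG(V_{k-2})^2$ and $b_n=\mathbb EG(V_{k-1})^2$, now averaging over $x_0$ too. The first term of $T$ in (4) is at least the first term of $T'$. So if $B^+<0$ at sample size $n$, then $b_n<a_n$.

The law $\mathrm{Beta}(j,r)$ is a mixture of $\mathrm{Beta}(j+1,r)$ and $\mathrm{Beta}(j,r+1)$, with weights $j/(j+r)$ and $r/(j+r)$. Hence $a_n$ is a convex combination of $b_n$ and $a_{n+1}$ with positive weights. It follows that $B^+<0$ implies $a_{n+1}>a_n$.

On the other hand, $G(u)^2\le uH(1)$ by Cauchy–Schwarz. Thus $0\le a_n\le2\operatorname{Var}f\cdot\mathbb EV_{k-2}\to0$, and $a_n$ cannot be strictly increasing from some point on. ∎

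## B Proofs for Section 4

### B.1 Proof of Theorem 2

The first inequality in the next lemma is due to Stone (1977). The second applies his argument to a single neighbor.

**Lemma 3.** *For measurable $g\ge0$, we have $\mathbb E\sum_{i\in N}g(x_i)\le\gamma_pk\,\mathbb Eg(x_1)$. If $k\le n/2$, then also $\mathbb Eg(x_{(k)})\le2\gamma_p\sqrt k\,\mathbb Eg(x_1)$.*

*Proof.* We start from the bound $\mathbb P(U_1\le a\mid x_1)\le\gamma_pa$ (Györfi et al., 2002, Chapter 6), whose proof we recall. Cover the space by $\gamma_p$ cones with apex $x_1$. In one cone, let $A$ be the set of values of $x_0$ for which $U_1\le a$. For $z\in A$, the part of the cone within distance $\|z-x_1\|$ of $x_1$ lies in the ball with center $z$ and radius $\|z-x_1\|$. It therefore has mass at most $a$. Letting $\|z-x_1\|$ increase to its supremum over $A$ gives $P(A)\le a$. Now sum over the cones.

By integrating over level sets, every nonincreasing $w\ge0$ satisfies
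$$
\mathbb E[g(x_1)w(U_1)]\le\gamma_p\,\mathbb Eg(x_1)\int_0^1w(u)\,du .
$$
The first claim follows by taking $w(u)=n\,\mathbb P(V_k>u)$, whose integral is $k$.

For the second, $\mathbb Eg(x_{(k)})=\mathbb E[g(x_1)\beta(U_1)]$, where $\beta$ is the $\mathrm{Beta}(k,n-k+1)$ density. Let $u_*$ be its mode, and take $w(u)=\beta(\max\{u,u_*\})\ge\beta(u)$. By Stirling's bounds,
$$
\int_0^1w\le1+u_*\beta(u_*)=1+k\,\mathbb P\big(\mathrm{Bin}(n,u_*)=k\big)\le1+k\sqrt{\frac{n}{2\pi k(n-k)}}\le2\sqrt k. \qquad∎
$$

**Upper bound.** We may assume that $f$ has mean zero and variance one. Write $\|\cdot\|_2$ for the $L^2$ norm of a random variable. By Cauchy–Schwarz and Lemma 3,
$$
\|S\|_2\le k(\sqrt{\gamma_p}+1)\le2k\sqrt{\gamma_p}.
$$
The same bound holds for $S'$, by using $(n-1,k-1)$ in the lemma. Also,
$$
\mathbb Ef(x_J)^2\le\mathbb Ef(x_n)^2+\mathbb Ef(x_{(k)})^2\le3\gamma_p\sqrt k,
$$
so $\|D_J\|_2\le(1+\sqrt3)\sqrt{\gamma_p}\,k^{1/4}$. Applying Cauchy–Schwarz in (3) gives $k^2|B^+|\le11\gamma_pk^{5/4}$.

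**Construction.** In the rest of the proof, constants depend only on $\kappa$, and $k$ is large. Let $F$ be the distribution function of $P$, and put $h=k/n$ and $q=F^{-1}(h)$. Since $q\ge h/\kappa$, a subinterval of $[0,1]$ with length $tq$ has mass at least $th/\kappa^2$. Define
$$
A=[0,2q/3],\qquad I=\{x\in[0,1]:|F(x)-h|\le3h/\sqrt k\}.
$$
Then $P(A)\le h$ and $P(I)=6h/\sqrt k$. Points of $I$ are within $3\kappa^2q/\sqrt k$ of $q$, so $I\subset[11q/12,\,13q/12]$.

Let $\phi=\mathbf 1_A$ and $\psi=\mathbf 1_I$. Write $S(g)$, $S'(g)$ and $D_J(g)$ to show the dependence on the regression function $g$. Consider the symmetric bilinear form
$$
Q(g_1,g_2)=\mathbb E\big[S(g_1)S(g_2)-S'(g_1)S'(g_2)\big],
$$
for which $Q(g,g)=k^2B^+(g)$.

*Diagonal terms.* If $g$ is an indicator, then $|D_J(g)|\le1$. Lemma 3 with $\gamma_1=2$ bounds both $\mathbb E|S(g)|$ and $\mathbb E|S'(g)|$ by $3k\,\mathbb Eg(x_1)$. By (3),
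$$
|Q(\phi,\phi)|\le6kh,\qquad |Q(\psi,\psi)|\le36\sqrt k\,h. \tag{6}
$$

*Cross term.* The same bounds, together with $|S(\phi)|\le k$, give
$$
Q(\phi,\psi)=\mathbb E[D_J(\psi)S(\phi)]+\mathbb E[D_J(\phi)S'(\psi)]=\mathbb E[\psi(x_J)S(\phi)]+O(\sqrt k\,h). \tag{7}
$$
We split the last expectation according to whether $x_0\in A$.

*The case $x_0\in A$.* Here $S(\phi)\le0$, so restricting to a smaller event gives an upper bound. Let $\zeta$ be the $k$th smallest training point, and let $R$ count the training points in $A$.

The variable $F(\zeta)$ has mean within $1/n$ of $h$ and variance at most $k/n^2$. By Chebyshev's inequality, $\mathbb P(\zeta\in I)\ge3/4$. The count $R$ has mean at most $k-k/(3\kappa^2)$ and variance at most $k$. So $k-R\ge k/(6\kappa^2)$ with probability at least $3/4$.

Suppose that both events occur and that $x_0\le q/3$. Since $\zeta\ge2x_0$, the neighbors of $x_0$ are the $k$ leftmost training points. Thus $x_{(k)}=\zeta\in I$ and $S(\phi)=R-k$. Given $x_0$ and the unordered sample, we have $n\notin N$ with probability $1-h\ge1/2$, and then $x_J=\zeta$. Therefore
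$$
\mathbb E[\psi(x_J)S(\phi);\,x_0\in A]\le-\frac{h}{3\kappa^2}\cdot\frac12\cdot\frac12\cdot\frac{k}{6\kappa^2}=-\frac{kh}{72\kappa^4}.
$$

*The case $x_0\notin A$.* Here $0\le S(\phi)\le k$. The event $J=n$ contributes at most $kP(I)=O(\sqrt k\,h)$.

Otherwise, a nonzero contribution requires that $x_{(k)}\in I$ and that some neighbor lies in $A$. This forces $x_0<x_{(k)}$, since that neighbor cannot be farther from $x_0$ than $x_{(k)}$ is. All $k$ neighbors then lie in
$$
[2x_0-x_{(k)},\,x_{(k)}]\subset[q/4,\,\sup I].
$$
The last interval has mass at most $h(1+3/\sqrt k-1/(4\kappa^2))\le h(1-1/(8\kappa^2))$. By Chebyshev's inequality, it contains at least $k$ training points with probability $O(1/k)$. Independently, $x_0\le\sup I$ has probability at most $2h$. So this contribution is $O(h)$.

*Conclusion.* Substituting into (7) gives $Q(\phi,\psi)\le-c_1kh$ for some $c_1>0$. Put
$$
f_-=\phi+k^{1/4}\psi,\qquad f_+=\phi-k^{1/4}\psi .
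$$
Both functions have variance at most $7h$. By (6),
$$
k^2B^+(f_-)\le42kh-2c_1k^{5/4}h,\qquad k^2B^+(f_+)\ge-42kh+2c_1k^{5/4}h .
$$
For large $k$, this proves the two inequalities with $c=c_1/7$. By the upper bound, $B^+$ is a bounded quadratic form on $L^2(P)$. Polynomials are dense in this space, so we may replace $f_\pm$ by polynomials after halving $c$. ∎

### B.2 Proof of Theorem 3

Throughout, $j=k-2$ and $k$ is large.

**Upper bound.** We compare $T'$ with $T$ for each $x_0$. Let $\beta_i$ be the density of $V_i$, and put $\xi(u)=1-nu/j$. The formula for the Beta density gives
$$
n(n-1)\,\beta_{j+1}(u)=(n-1)(n-2)\,(1-\xi(u))\,\beta_j(u). \tag{8}
$$
Since the first term of $T$ in (4) is at least that of $T'$,
$$
T'-T\le(n-1)(n-2)\int_0^1G(u)^2\,\xi(u)\,\beta_j(u)\,du. \tag{9}
$$
Set $\delta=\sqrt{(\log k+2\log\log k)/j}$, so that $4/\sqrt k\le\delta\le1/2$. Define $u_0$ by $\xi(u_0)=\delta$. By (8) and (4), the region $u\ge u_0$ contributes at most $T\delta/(1-\delta)$ to (9). It remains to treat $u<u_0$.

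*A tail bound.* We have $\mathbb P(V_j\le u)=\mathbb P(\mathrm{Bin}(n-3,u)\ge j)$. At $u=(1-t)j/n$, the binomial mean is at most $(1-t)j$. Chernoff's bound gives, for $0<t<1$,
$$
\mathbb P\big(\xi(V_j)\ge t\big)\le e^{j(t+\log(1-t))}\le e^{-jt^2/2}. \tag{10}
$$

*A pointwise bound on $G$.* Let $m$ be the median of $V_{k-1}$. A median is within one standard deviation of the mean, so $nm\le k+2\sqrt k$. By (10) and stochastic ordering,
$$
\mathbb P(u_0\le V_{k-1}\le m)\ge1/4,\qquad \mathbb P(V_k\ge m)\ge1/2 .
$$
In view of (4), there is therefore a point $v\in[u_0,m]$ with
$$
n(n-1)G(v)^2\le4T,\qquad nH(v)\le2T .
$$
Now let $u<u_0$. By Cauchy–Schwarz, $(G(v)-G(u))^2\le(v-u)H(v)$. Since $k\xi(u)\ge4\sqrt k$, we also have
$$
n(v-u)\le2+2\sqrt k+j\xi(u)\le2k\xi(u).
$$
It follows that
$$
n(n-1)G(u)^2\le8T+8k\xi(u)T\le16k\xi(u)T .
$$

*Conclusion.* By this bound and (10), the region $u<u_0$ contributes to (9) at most
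$$
16kT\,\mathbb E\big[\xi(V_j)^2;\,\xi(V_j)>\delta\big]\le16kT\,(\delta^2+2/j)\,e^{-j\delta^2/2}=O(T/\sqrt k).
$$
Finally, $\delta/(1-\delta)=\sqrt{(\log k)/k}+O(1/\sqrt k)$. Averaging over $x_0$ proves part 1.

**Construction.** Put
$$
z=\sqrt{(1-\epsilon)\log k},\qquad t_0=j-(z+2)\sqrt j,\qquad t_1=j-z\sqrt j .
$$
Use a three-cluster design with $b=1$ and alternating signs $+,-,+,\dots$. Take $m_0=t_0/n$ and $m_1=m_2=\sqrt j/n$. Give every further layer mass $1/n$, except that the last may have less.

For $x_0$ in the center, $nH(t/n)=(t-t_0)_+$ and $nG(t/n)=g(t)$, where $g$ does not depend on $n$. The function $g$ vanishes on $[0,t_0]$, forms a tent of height $\sqrt j$ on $[t_0,t_1]$, and stays in $[0,1]$ after $t_1$.

Let $n\to\infty$ with $k$ fixed. Then $nV_i$ has bounded second moment and converges in distribution to $\Gamma_i\sim\mathrm{Gamma}(i,1)$. By (4), $T$ and $T'$ converge to
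$$
T_\infty=\mathbb E(\Gamma_k-t_0)_++\mathbb Eg(\Gamma_{j+1})^2,\qquad
T'_\infty=\mathbb E(\Gamma_{k-1}-t_0)_++\mathbb Eg(\Gamma_j)^2 .
$$

We now estimate these limits as $k\to\infty$. Let $W=\mathbb E[g(\Gamma_{j+1})^2;\,\Gamma_{j+1}\le t_1]$. By Stirling's formula, the density of $\Gamma_{j+1}$ on $[t_0,t_1]$ is at least $cj^{-1/2}e^{-(z+2)^2/2}$. The integral of $g^2$ over this interval is $2j^{3/2}/3$. Hence
$$
W\ge k^{(1+\epsilon)/2-o(1)}.
$$
The other terms of $T_\infty$ are $O(z\sqrt k)$, so $T_\infty=(1+o(1))W$.

The ratio of the density of $\Gamma_j$ to that of $\Gamma_{j+1}$ is $j/t$, which is at least $1+z/\sqrt j$ for $t\le t_1$. The first terms of $T_\infty$ and $T'_\infty$ differ by at most one, and $g^2\le1$ after $t_1$. Therefore
$$
T'_\infty-T_\infty\ge\frac{Wz}{\sqrt j}-2=(1+o(1))\frac{z}{\sqrt k}\,T_\infty .
$$
Since $\sqrt{1-\epsilon}>1-\epsilon$, equation (5) gives the required inequality strictly, for large $k$ and then large $n$.

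It remains to replace the three-valued $f$ by the identity. The two functions differ by at most $5L\eta$ on the support. The replacement therefore changes $\sqrt{B_{\rm te}}$ and $\sqrt{B_{\rm tr}}$ by at most $10L\eta$. As (5) is uniform in $\eta$, taking $\eta$ small completes the proof. ∎

### B.3 Proof of Theorem 4

**Lower bound.** Any two of the $D_i$ differ by at most $2M$, so $D_JD_i\ge-(D_J-D_i)^2/4\ge-M^2$. By (3),
$$
k^2B^+=\mathbb ED_J^2+2\,\mathbb E\sum_{i\in N'}D_JD_i\ge-2(k-1)M^2 .
$$
The statement about degrees of freedom follows from (2).

**Construction.** By scaling, take $M=1$. Fix $\eta\in(0,1/4)$, and let $\ell=\lceil\eta^{-2}\rceil$, $p=\ell+1$ and $h=k/n$. With $e_i$ the coordinate vectors, spread mass uniformly over balls of radius $1/100$ as follows.

| Center | Mass of each ball | Value of $f$ |
|---|---|---|
| $e_1,\dots,e_\ell$ (outer balls) | $\eta h$ | $0$ |
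| $0$ | $(1-2\eta)h$ | $1$ |
| $-e_p/2$ | $2\eta h$ | $-1$ |

This configuration has mass $(1+\ell\eta)h$. Use as many widely separated translates of it as a total mass of one permits. Put the remaining $o(1)$ mass on another distant ball, with $f=0$ there and off the support. The outer balls then carry total mass at least $1-\eta-o(1)$.

From a point $x_0$ in an outer ball, the three closest balls are, in order, its own, the one with value $1$, and the one with value $-1$. With probability tending to one, they contain
$$
\eta k+o(k),\qquad(1-2\eta)k+o(k),\qquad 2\eta k+o(k)
$$
training points, and $n\notin N$. On this event $D_J=-1$, and both $S$ and $S'$ equal $(1-3\eta)k+o(k)$.

In every case, $|D_J(S+S')|\le8k$. By (3),
$$
\limsup kB^+\le-2(1-3\eta)(1-\eta)+8\eta\le-2+16\eta .
$$
Taking $\eta\le\epsilon/16$ completes the proof. ∎
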